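# The cost of consistency axioms for the accuracy of community partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a consistency axiom alone rules out optimal recovery of communities. The setting is the stochastic block model with two symmetric communities and constant average degree, in which edges between communities are possible but less likely than edges inside them. Everywhere above the detectability threshold, every relatively consistent method misclassifies a positive fraction of the nodes more than the optimal method. This covers the maximization of any quality function that is relatively consistent in the sense of Browet, Hendrickx and Sarlette, with ties broken independently of the graph.

We then let the degree grow at a fixed signal-to-noise ratio. Under Kleinberg's consistency, the loss stays bounded away from zero. Under relative consistency it tends to zero, as we show with an explicit continuous and scale-invariant quality function tuned to the model.

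## 1. Introduction

A community detection method can be judged by the axioms it satisfies, or by its accuracy on graphs with planted communities. Among the usual axioms, consistency is the one that ties communities to the edges of the graph. Call a change *favorable* to a partition if it only strengthens edges inside its communities and weakens edges between them. The axiom has a strong and a weak form:

- *Absolute consistency* (Kleinberg [2]): a change favorable to the returned partition leaves that partition in place.
- *Relative consistency* (Browet, Hendrickx and Sarlette [1], following [4]): a change that is favorable to one partition, and whose reverse is favorable to another, cannot make the second overtake the first.

Kleinberg proved the strong form incompatible with scale invariance and richness. The authors of [1] extended this to the weak form, for continuous quality functions. They also found that the conflict disappears once the partition into singletons is excluded. Other escapes use unweighted graphs [5] or hierarchical outputs [6]. The experiments in [1] then showed that functions satisfying the axioms may recover planted communities well or badly. This leaves two questions. Can a consistent method be as accurate as an unconstrained one? Is anything gained by weakening Kleinberg's axiom?

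We answer both for the symmetric two-community block model above its detectability threshold, where the optimal accuracy is known [9, 10]. The smallest loss of accuracy allowed by each axiom behaves as follows.

| | Any fixed degree | Degree $\to\infty$, fixed signal-to-noise ratio |
|---|---|---|
| Absolute consistency | positive (Theorem 1) | bounded away from zero (Theorem 2) |
| Relative consistency | positive (Theorem 1) | tends to zero (Theorem 3) |

The impossibility results (Section 3) assume no richness, scale invariance, continuity or locality. They also apply to methods that maximize nothing, a direction proposed in [1]. The possibility result (Section 4) uses a quality function in which nodes belong to their communities with different intensities.

The closest earlier theorem is due to Moitra, Perry and Wein [11]. They showed that an adversary making changes favorable to the *planted* partition can raise the detectability threshold. Here the graph comes from the unmodified model, and the axioms concern the *returned* partition. Statistical physics arguments indicate that maximizing particular objectives, such as modularity or likelihood, is less accurate than computing marginals [7, 12, 13]. Our results prove such a gap for a whole class of methods defined by one axiom.

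These results do not say that consistent methods fail to detect communities. The losses that we prove may be very small, and we do not estimate them numerically.

## 2. Properties of partition methods

Graphs have node set $V=\{1,\dots,N\}$, symmetric weights $W_{ij}\ge0$ and no self-loops. A graph $G'$ is a *consistent improvement* of $G$ for a partition $\sigma$ if $W'_{ij}\ge W_{ij}$ inside the communities of $\sigma$ and $W'_{ij}\le W_{ij}$ between them. A *method* $F$ assigns a partition, with any number of communities, to each unweighted graph on $V$.

**Property 1 (absolute consistency).** If $G'$ is a consistent improvement of $G$ for $F(G)$, then $F(G')=F(G)$.

**Property 2 (relative consistency).** If $G'$ is a consistent improvement of $G$ for $F(G)$, and $G$ is a consistent improvement of $G'$ for $F(G')$, then $F(G')=F(G)$.

Property 1 implies Property 2. Two remarks describe what the latter covers.

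**R1.** A value function $f$ is relatively consistent [1, Property 5] if $f(G,\sigma)>f(G,\tau)$ implies $f(G',\sigma)>f(G',\tau)$ whenever $G'$ improves $G$ for $\sigma$ and $G$ improves $G'$ for $\tau$. Let $F$ maximize such an $f$, breaking ties by a fixed order on partitions. Then $F$ satisfies Property 2. Indeed, under its hypothesis, $\sigma=F(G)$ and $\tau=F(G')$ must tie on $G$, since otherwise $\tau$ would not be optimal on $G'$. Symmetrically, they tie on $G'$. The fixed order then gives $\sigma=\tau$.

**R2.** A method may depend on $N$, on the node names and on the model parameters. Our bounds are uniform in $F$, so they survive averaging over an independent random seed, such as a random tie-breaking order. They therefore cover every a priori tuning of the functions $f_A$ and $f_B$ of [1], the constant Potts model and modularity density.

### Benchmark and accuracy

Each node receives an independent uniform label $s_i\in\{\pm1\}$. Given the labels, edges appear independently with probabilities
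$$P_{ij}=\frac dN(1+\theta s_is_j)\quad(i\ne j),\qquad P_{ii}=0 .$$
We assume throughout that
$$0<\theta<1,\qquad \lambda:=\theta\sqrt d>1. \tag{1}$$
Here $\lambda$ is the signal-to-noise ratio, and $\lambda=1$ is the detectability threshold.

To score a partition $\sigma$, give the label $+1$ to at most one community, $-1$ to at most one other, and $0$ to the rest. Fix such a labeling $z=z(\sigma,s)$ that maximizes the fraction of nodes with $z_i=s_i$. This fraction is the accuracy of $\sigma$. We write $\mathrm{acc}(F)$ for its expectation when $\sigma=F(G)$.

The optimal accuracy is described by a random tree. Its root has a uniform label, each node has $\mathrm{Poisson}(d)$ children, and each child copies its parent's label with probability $(1+\theta)/2$. Let $X^R$ be the conditional mean of the root label given the tree and the labels at depth $R$. By reverse martingale convergence, $X^R$ has an almost sure limit $X$, the *magnetization*. Put
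$$A^*=\tfrac12(1+\mathbb E|X|).$$
No method asymptotically exceeds $A^*$ (Lemma 1 below). Under (1), there is a method whose accuracy tends to $A^*$: this was proved in [9] for large $\lambda$ and completed in [10]. We use that fact only to interpret our results.

The quantities of interest are
$$L_{\rm rel}(d,\theta)=A^*-\limsup_{N\to\infty}\ \max_{F\text{ with Property 2}}\mathrm{acc}(F)$$
and its analogue $L_{\rm abs}\ge L_{\rm rel}$ for Property 1.

### Standard facts and conventions

The law $\mu$ of $X$ is symmetric. Given the root label $\pm1$, the law of $X$ is $(1\pm x)\mu(dx)$. If $x_k$ are the magnetizations of the subtrees at the children of the root, then
$$H:=\operatorname{atanh}X=\sum_k\operatorname{atanh}(\theta x_k). \tag{2}$$
Given the root label $\pm1$, the $x_k$ are independent with law $(1\pm\theta x)\mu(dx)$. Attaching a subtree of magnetization $x'$ to a root of magnetization $x$ changes the latter to
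$$x\oplus x'=\frac{x+\theta x'}{1+\theta xx'},\qquad |x\oplus x'-x|\le2\theta .$$

In the graph, let $X_i$ be $X^R$ computed from the labeled ball of radius $R$ around $i$, or $0$ if that ball is not a tree. The balls around finitely many given nodes converge to independent copies of the tree [8]. Hence node averages of local functions, bounded by a multiple of one plus the degree, obey the law of large numbers.

The symbol $o(1)$ refers to $N\to\infty$ followed by $R\to\infty$, with $d,\theta$ fixed, uniformly in $F$. The symbol $o_d(1)$ refers to a subsequent limit $d\to\infty$ with $\lambda$ fixed. For random quantities, convergence is in probability. Writing $G+ij$ for $G$ with the edge $ij$ made present, we have, for any function $\Phi$,
$$\mathbb E[W_{ij}\Phi(G,s)]=\mathbb E[P_{ij}\Phi(G+ij,s)],\qquad X_i(G+ij)=X_i\oplus X_j+o(1). \tag{3}$$

## 3. Impossibility results

We use three lemmas, proved in Appendix A. The first says that a nearly optimal method must follow the signs of the magnetizations.

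**Lemma 1.** *For every method $F$,*
$$\frac1N\,\mathbb E\sum_i|X_i|\,\mathbf 1\{z_i\ne\operatorname{sign}X_i\}\le A^*-\mathrm{acc}(F)+o(1).$$

**Lemma 2.** *Assume (1), and let $q_d=\mathbb EX^2$.*

*(a) We have $q_d\ge1-\lambda^{-2}$. Given either root label, the support of $H$ is $\mathbb R$.*

*(b) Let $d\to\infty$ with $\lambda$ fixed, along a sequence on which $q_d\to q$, and put $\gamma=\lambda^2q$. Given the root label $+1$, $H$ converges in law to $H_\infty\sim\mathcal N(\gamma,\gamma)$. Moreover, $\mathbb E\tanh H_\infty=\mathbb E\tanh^2H_\infty=q$.*

**Lemma 3.** *There is an absolute constant $C$ such that, with probability at least $1-e^{-N}$, every $x\in[-1,1]^N$ satisfies*
$$\|(W-P)x\|_1\le CN\Big(\sqrt{d\|x\|_1/N}+1\Big).$$

### 3.1 Relative consistency excludes optimal accuracy

**Theorem 1.** *For all $d,\theta$ satisfying (1), $L_{\rm rel}(d,\theta)>0$.*

We exhibit a local rewiring on which the signs of the magnetizations violate Property 2. We then show that it can be performed at linearly many places in the random graph.

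Take $K$ cycles $(v,a_k,a'_k,u_k,x_k,y_k)$ of length six that share only the node $v$, and let $U$ be their node set. Deleting all the edges $y_kv$ gives a tree $\Gamma$. Deleting instead all the edges $u_kx_k$ gives a tree $\Gamma'$. Call $v,u_k,x_k,y_k$ the *marked* nodes. For fields $h\in\mathbb R^U$, the magnetizations on either tree are the means of the $s_i$ under the law proportional to
$$\exp\Big(\sum_ih_is_i\Big)\prod_{\text{edges }ij}(1+\theta s_is_j).$$

**Lemma 4.** *For each $\theta\in(0,1)$, there are $K$, $\eta>0$ and a nonempty open set $O\subset\mathbb R^U$ with the following property. For $h\in O$, the magnetizations of $(v,u_k,x_k,y_k)$ exceed $\eta$ in absolute value and have signs*
$$(-,-,+,-)\ \text{ on }\Gamma,\qquad(-,+,+,+)\ \text{ on }\Gamma'. \tag{4}$$

*Proof.* At zero field, $\mathbb Es_is_j=\theta^{\mathrm{dist}(i,j)}$. For fields $th$ and small $t>0$, the magnetization of $i$ is therefore $t\ell_i+O(t^2)$, where $\ell_i=\sum_j\theta^{\mathrm{dist}(i,j)}h_j$. By continuity, it suffices to find one $h$ for which the $\ell_i$ have the strict signs (4).

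Fix $\zeta\in(\theta^3,\theta^2)$. Put zero fields on $a_k,a_k'$, and use the same fields $h_u,h_x,h_y$ on every cycle. Choose them and $h_v$ to solve
$$h_x+\theta h_y=1,\qquad h_y+\theta h_x=\zeta,$$
$$h_u+\theta^3h_v+(K-1)\theta^6(h_u+\theta)=-1,\qquad h_v+K\theta^3h_u+(K-1)\theta\zeta=-\zeta .$$
These two systems have nonzero determinants $1-\theta^2$ and $1-\theta^6$. Substitution gives the following values.

| Node | $\ell_i$ on $\Gamma$ | $\ell_i$ on $\Gamma'$ |
|---|---|---|
| $v$ | $-(1-\theta)\zeta-K\theta(\zeta-\theta^3)$ | $-(1-\theta)\zeta$ |
| $u_k$ | $-(1-\theta)$ | $-1+\theta^7+K\theta^4(\zeta-\theta^3)$ |
| $x_k$ | $1-\theta$ | $1-\theta^2\zeta$ |
| $y_k$ | $\zeta-\theta^2$ | $(1-\theta)\zeta$ |

For large $K$, the signs are those in (4). ∎

Going from $\Gamma$ to $\Gamma'$ deletes edges that the first sign pattern cuts and the second keeps inside a community. It adds edges that the first keeps inside and the second cuts. Every changed edge thus favors the first pattern, and yet the best guess moves to the second.

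*Proof of Theorem 1.* Let $\iota:U\to V$ be an injection on whose image $G$ induces $\Gamma$. Let $G^\iota$ be $G$ with this copy replaced by $\Gamma'$. Call $\iota$ *good* if:

1. each of its nodes has at most $\Delta$ neighbors outside $\iota(U)$;
2. at its marked nodes, $X_i(G)$ and $X_i(G^\iota)$ exceed $\eta$ in absolute value and have the respective signs (4).

We first show that, for a suitable constant $\Delta$, the expected number of good injections is at least $(c-o(1))N$ with $c>0$.

The expected number of injections inducing $\Gamma$ is $(d^{|U|-1}+o(1))N$. Conditionally on one of them, the neighborhoods hanging from its nodes converge to copies of the random tree, independent given the labels on $U$. In either graph, $X_i$ is then a magnetization on $\Gamma$ or $\Gamma'$. The field at $j$ is $\operatorname{atanh}X^{R-\mathrm{dist}(i,j)}$ for the tree hanging at $j$. As $R\to\infty$, these fields converge to limits $H_j$ that are the same for both graphs and all $i$. By Lemma 2(a), $(H_j)_{j\in U}$ lies in $O$ with positive probability. This probability remains positive when condition 1 is imposed with $\Delta$ large enough.

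Now let $F$ satisfy Property 2. Call a node *wrong* in a graph if $|X_i|>\eta$ and $z_i\ne\operatorname{sign}X_i$. Every good $\iota$ has a node that is wrong in $G$ or in $G^\iota$. Otherwise, by (4), the partitions $F(G)$ and $F(G^\iota)$ would differ, while $G^\iota$ would improve $G$ for $F(G)$ and $G$ would improve $G^\iota$ for $F(G^\iota)$.

The map $(G,s,\iota)\mapsto(G^\iota,s,\iota)$ is injective. It exchanges $K$ edges for $K$ others, so for large $N$,
$$\mathbb P(G^\iota,s)\ge c_1\mathbb P(G,s),\qquad c_1=\frac12\Big(\frac{1-\theta}{1+\theta}\Big)^K .$$
In any graph, a node belongs to at most $C_1=|U|(\Delta+|U|)^{|U|}$ labeled copies of either tree whose nodes all have degree at most $\Delta+|U|$. Counting good injections according to which graph contains a wrong node gives
$$(c-o(1))N\le C_1(1+c_1^{-1})\,\mathbb E\,\#\{\text{wrong nodes}\}.$$
Lemma 1 then yields $L_{\rm rel}\ge \eta c/\big(C_1(1+c_1^{-1})\big)>0$. ∎

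### 3.2 A loss that persists under absolute consistency

The bound just obtained deteriorates as the degree grows. For Kleinberg's axiom, a different argument gives a bound that does not.

**Theorem 2.** *For every fixed $\lambda>1$, $\ \liminf_{d\to\infty}L_{\rm abs}(d,\lambda/\sqrt d)>0$.*

The idea is to add an edge between two nodes that are confidently placed in the same community. This makes both more confident, and so pulls some of their undecided neighbors to their side. An absolutely consistent method cannot move any node in response. We construct a statistic that detects this missing reaction and is insensitive to a small fraction of errors.

*Proof.* Suppose that $L_{\rm abs}\to0$ along a sequence $d\to\infty$. We may assume that $q_d\to q$ and $\theta<1/4$. Below, the constants $c,C$ depend only on $\lambda$ and $q$.

Let $w(x)=(x-\frac12)_+$ and $\psi(t)=1/(1+e^t)$. For $y\in[0,1]^N$, put $B_i(y)=((W-P)y)_i/\sqrt d$ and
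$$\Lambda(y)=\frac1{N\sqrt d}\sum_{i\ne j}y_iy_j\Big[W_{ij}\,w(X_i)w(X_j)\,\psi\big(B_i(y)\big)-P_{ij}\,w(X_i\oplus X_j)w(X_j\oplus X_i)\,\psi\big(B_i(y)+d^{-1/2}\big)\Big].$$

*Claim 1: If $F$ satisfies Property 1 and $y^F_i=\mathbf 1\{z_i=1\}$, then $\mathbb E\Lambda(y^F)\ge-o(1)$.*

By (3), the first term in the bracket can be evaluated in $G+ij$, with $P_{ij}$ in place of $W_{ij}$. If $y_i^Fy_j^F=1$ in $G$, then $G+ij$ is a consistent improvement for $F(G)$. The vector $y^F$ is therefore unchanged, and $B_i$ increases by at most $d^{-1/2}$. Since $\psi$ decreases, the first term is at least the second, up to the vanishing error in (3). If $y_i^Fy_j^F=0$ in $G$, the second term vanishes and the first is nonnegative.

*Claim 2: On the event of Lemma 3, if $\|y-y'\|_1=\delta N$, then $|\Lambda(y)-\Lambda(y')|\le C(\delta^{1/4}+d^{-1/4})$.*

Put $\delta_1=\sqrt\delta+d^{-1/2}$. Lemma 3 gives $\|B(y)-B(y')\|_1\le C\delta_1N$. Write
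$$\Lambda(y)=\frac{\alpha^{\mathsf T}(W-P)\beta}{N\sqrt d}+\frac1{N\sqrt d}\sum_{i\ne j}P_{ij}r_{ij},$$
where $\alpha_i=y_iw(X_i)\psi(B_i)$, $\beta_j=y_jw(X_j)$, and
$$r_{ij}=y_iy_j\big[w(X_i)w(X_j)\psi(B_i)-w(X_i\oplus X_j)w(X_j\oplus X_i)\psi(B_i+d^{-1/2})\big].$$
When $y$ is replaced by $y'$, the vectors $\alpha,\beta\in[0,1]^N$ change by at most $C\delta_1N$ in $\ell^1$. By Lemma 3, the first term changes by at most $C(\sqrt{\delta_1}+d^{-1/2})$.

Since $|x\oplus x'-x|\le2\lambda/\sqrt d$, each $r_{ij}$ is $C/\sqrt d$-Lipschitz in $(y_i,y_j,B_i)$. As $P_{ij}\le2d/N$, the second term changes by at most $C\delta_1$. This proves the claim.

For $\eta\in(0,\frac12)$, choose a smooth nondecreasing function $\chi$ equal to $0$ on $[-1,-\eta]$ and to $1$ on $[0,1]$. Put $y^\eta_i=\chi(X_i)$.

*Claim 3: There is $c>0$, independent of $\eta$, such that $\mathbb E\Lambda(y^\eta)\le-c+o_d(1)+o(1)$ for each fixed $\eta$.*

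Wherever the $w$-factors are nonzero, $y_i^\eta=y_j^\eta=1$. Consider two independent trees with roots $i,j$ and magnetizations $X,X'$. Let $x_k$ be the subtree magnetizations at the children of $i$. Let $X^{(k)}$ be the magnetization of $i$ without its $k$-th subtree. By (3) and local convergence, $\mathbb E\Lambda(y^\eta)$ equals, up to $o(1)$,
$$\sqrt d\;\mathbb E\Big[(1+\theta s_is_j)\,w(X\oplus X')\,w(X'\oplus X)\Big(\psi\big(B+\tfrac{1+D}{\sqrt d}\big)-\psi\big(B+\tfrac1{\sqrt d}\big)\Big)\Big], \tag{5}$$
where
$$B=\frac1{\sqrt d}\Big(\sum_k\chi(x_k\oplus X^{(k)})-d\!\int\!\chi(x)(1+\theta s_ix)\,\mu(dx)\Big),$$
$$D=\sum_k\Big[\chi\big(x_k\oplus(X^{(k)}\oplus X')\big)-\chi\big(x_k\oplus X^{(k)}\big)\Big].$$
Thus $D$ is the reaction of the neighbors of $i$ to the new edge. If the $w$-factors are nonzero, then $X'>0$ and hence $D\ge0$. The integrand in (5) is therefore never positive.

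Now let $d\to\infty$. By Lemma 2(b) and the law of large numbers,
$$\frac1d\sum_k\chi'(x_k)(1-x_k^2)\longrightarrow\kappa=\int(\chi\circ\tanh)'(t)\,\rho(t)\,dt,$$
where $\rho$ is the density of the equal mixture of $\mathcal N(\pm\gamma,\gamma)$. The function $(\chi\circ\tanh)'$ is a probability density supported in $[-1,0]$. So $\kappa$ lies between two positive constants independent of $\eta$.

We have $X^{(k)}=X+O(\theta)$ and $\partial_{x'}(x\oplus x')=\theta(1-x^2)+O(\theta^2)$, uniformly. Taylor expansion gives
$$B=B^0+\lambda\kappa X+o_d(1),\qquad D=\lambda^2\kappa X'(1-X^2)+o_d(1).$$
Here $B^0$ is $B$ with $\chi(x_k)$ in place of $\chi(x_k\oplus X^{(k)})$. It is a centered compound Poisson variable of variance at most $1$.

The event $X,X'\in[0.6,0.7]$ has positive limiting probability. By Chebyshev's inequality, this remains true if we also require $|B|\le C$ and $c\le D\le C$. The constants and the lower bound on the probability do not depend on $\eta$. On this event, the integrand in (5) is at most a negative constant divided by $\sqrt d$. This proves the claim.

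To conclude, take methods $F$ with Property 1 whose accuracy tends to $A^*-L_{\rm abs}$ along a subsequence of $N$. The vectors $y^F$ and $y^\eta$ agree at $i$ unless $|X_i|\le\eta$ or $z_i\ne\operatorname{sign}X_i$. Lemmas 1 and 2(b) give
$$\frac1N\,\mathbb E\|y^F-y^\eta\|_1\le C\eta+\frac{L_{\rm abs}}\eta+o_d(1)+o(1).$$
For fixed $d$, $\sup_y|\Lambda(y)|$ is bounded in $L^2$, so the exceptional event of Lemma 3 is negligible. The three claims and Jensen's inequality now give $c\le C\eta^{1/4}$. This is false for small $\eta$. ∎

## 4. A new value function

We now show that Theorem 2 does not extend to relative consistency. We let each node carry a signed intensity $m_i$, chosen as favorably as possible for the partition being evaluated. A new internal edge can then change the intensities and attract neighbors, without lowering the value of the current partition.

Let $b(x)$ be the entropy, in nats, of a $\pm1$ variable with mean $x$. Let $M$ be the set of $m\in[-1,1]^N$ such that
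$$\sum_im_i=0,\qquad\Big|\frac1N\sum_im_i^2-q_d\Big|\le\frac1d,\qquad\frac1N\sum_ib(m_i)\ge\mathbb E\,b(X)-\frac1d .$$
If $\sigma$ has exactly two communities, let $M_\sigma$ consist of the $m\in M$ that are nonnegative on one and nonpositive on the other. Otherwise let $M_\sigma$ be empty. Define
$$f_S(W,\sigma)=\max_{m\in M_\sigma}m^{\mathsf T}Wm+3N^2\Big(\min_{i\ne j\text{ together}}W_{ij}-\max_{i,j\text{ apart}}W_{ij}\Big)_+, \tag{6}$$
where an empty maximum or minimum is $0$. The second term serves only to obtain richness. The first is a constrained form of the Thouless–Anderson–Palmer free energy [14], whose use for estimation in the Gaussian synchronization model is studied in [15, 16].

**Theorem 3.** *On weighted graphs, $f_S$ is continuous, scale-invariant and relatively consistent. Every partition other than the partition into singletons is its unique maximizer on some graph.*

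*Moreover, for every $\lambda>1$ and $\varepsilon>0$, the following holds for all sufficiently large $d$ and $\theta=\lambda/\sqrt d$. With probability tending to one as $N\to\infty$, every maximizer of $f_S$ has accuracy at least $A^*-\varepsilon$. In particular, $L_{\rm rel}(d,\lambda/\sqrt d)\to0$ as $d\to\infty$.*

The function also satisfies the stronger monotonicity axiom of [3, 4]: a consistent improvement for $\sigma$ never lowers the value of $\sigma$.

*Proof.* The sets $M_\sigma$ are compact and do not depend on $W$. Hence $f_S$ is continuous, and $f_S(tW,\sigma)=tf_S(W,\sigma)$ for $t>0$.

For $m\in M_\sigma$, we have $m_im_j\ge0$ inside communities and $m_im_j\le0$ between them. So the first term of (6) does not decrease under a consistent improvement, and neither does the second. In the situation of Remark R1, this gives
$$f_S(G',\sigma)\ge f_S(G,\sigma)>f_S(G,\tau)\ge f_S(G',\tau).$$

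On an unweighted graph, the first term has absolute value at most $N^2$. The second equals $3N^2$ if $\sigma$ is not the partition into singletons and the graph is the disjoint union of cliques on its communities. It vanishes otherwise. This proves richness.

The accuracy statement is proved in Appendix B. ∎

**Remark.** The function $f_S$ is tuned to $d$ and $\theta$. We do not claim that it is local, or that it can be maximized efficiently.

## 5. Conclusion

In the symmetric two-community block model under (1), relative consistency always costs accuracy. Unlike the incompatibility in [1], this one cannot be removed by excluding a partition or by relaxing another axiom. The weakening proposed in [1] is nevertheless a real gain: at a fixed signal-to-noise ratio, its cost vanishes at large degree, while the cost of Kleinberg's axiom does not.

The exact values of $L_{\rm rel}$ and $L_{\rm abs}$ remain open. It would be interesting to know whether minimum bisection becomes the most accurate absolutely consistent method at large degree, and whether Theorem 3 can hold for a local function.

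## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $\xi_i=s_i-X_i$, and let $I$ be the set of nodes at distance less than $R$ from $i$. Given $G$, the law of $s$ is proportional to
$$\prod_{\text{edges }jk}(1+\theta s_js_k)\prod_{\text{non-edges }jk}e^{-t_Ns_js_k},\qquad t_N=O(1/N).$$
With probability tending to one, the ball around $i$ is a tree with at most $\log N$ nodes, and $|\sum_{k\notin I}s_k|\le N^{2/3}$. The second product then changes by a factor tending to one as the labels in $I$ vary. Under the first product alone, the conditional mean of $s_i$ given the labels outside $I$ is $X_i$. Hence $\mathbb E[\xi_i\mid G,s_{V\setminus I}]\to0$ in $L^1$.

If $\mathrm{dist}(i,j)>2R$, then $\xi_j$ is a function of $(G,s_{V\setminus I})$. For $i\ne j$, this has probability tending to one. Therefore
$$\mathbb E\sum_{c\in F(G)}\Big(\sum_{i\in c}\xi_i\Big)^2\le\sum_{i,j}\mathbb E\big|\mathbb E[\xi_i\xi_j\mid G]\big|=o(N^2).$$
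Since $z$ is a signed sum of at most two community indicators, $\mathbb E|\sum_iz_i\xi_i|=o(N)$. Thus
$$\mathrm{acc}(F)=\frac1N\,\mathbb E\sum_i\frac{z_i^2+z_is_i}2=\frac1N\,\mathbb E\sum_i\frac{z_i^2+z_iX_i}2+o(1).$$
Each term of the last sum is at most $\frac12(1+|X_i|)-|X_i|\mathbf 1\{z_i\ne\operatorname{sign}X_i\}$. Since $\mathbb E|X_i|=\mathbb E|X|+o(1)$, the lemma follows. ∎

*Proof of Lemma 2.* (a) The lower bound is the classical second moment argument (see [17]). Let $S_R$ be the sum of the labels at depth $R$. Then
$$\mathbb E[s_{\rm root}S_R]=(d\theta)^R,\qquad\mathbb ES_R^2=(d\theta)^{2R}+d\,\mathbb ES_{R-1}^2 .$$
By induction, $\mathbb ES_R^2\le(d\theta)^{2R}/(1-\lambda^{-2})$. As $\mathbb E[X^RS_R]=(d\theta)^R$, Cauchy–Schwarz gives $\mathbb E(X^R)^2\ge1-\lambda^{-2}$.

Let $\mathcal S$ be the support of $H$. It is symmetric. It does not depend on the root label, because the densities $1\pm\tanh H$ are positive. Put $g(t)=\operatorname{atanh}(\theta\tanh t)$. By (2), $\mathcal S$ is the closure of the set of finite sums of elements of $g(\mathcal S)$. It is therefore a closed subgroup of $\mathbb R$ that is mapped into itself by $g$. Since $q_d>0$, it contains some $t\neq0$. The iterates of $t$ under $g$ are nonzero and tend to zero, so $\mathcal S=\mathbb R$.

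(b) Given the root label $+1$, (2) is a compound Poisson sum with jumps $O(\theta)$. Its mean and variance are both $d\theta^2q_d+o_d(1)$. The central limit theorem gives the convergence. The last identities are the limits of $\int x(1+x)\,d\mu=\int x^2(1+x)\,d\mu=q_d$. ∎

*Proof of Lemma 3.* Fix $s$, a set $S\subset V$ and $t\in\{\pm1\}^N$. Then $t^{\mathsf T}(W-P)\mathbf 1_S$ is a sum of independent centered terms bounded by $2$, with total variance at most $8d|S|$. By Bernstein's inequality, it exceeds $C(\sqrt{d|S|N}+N)$ with probability at most $e^{-3N}$. A union bound over the $4^N$ choices proves the lemma for indicator vectors. For general $x$, write its positive and negative parts as integrals of the indicators of their level sets, and use the concavity of the square root. ∎

## Appendix B. Accuracy of $f_S$ in Theorem 3

We match a lower bound from a test vector with an upper bound from Gaussian comparison, a strategy used in [16, 18]. We pass from the graph to a Gaussian matrix by Lindeberg's method [19]; see [20] for such a comparison for extremal cuts.

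It suffices to argue along a sequence $d\to\infty$ on which $q_d\to q$. By Lemma 2(b), $A^*\to p:=\mathbb P(H_\infty>0)$ and $\mathbb Eb(X)\to \bar b:=\mathbb Eb(\tanh H_\infty)$. Write
$$\mathcal E(m)=\frac{m^{\mathsf T}Wm}{N\sqrt d},\qquad r(m)=\frac{\langle m,s\rangle}N,\qquad E_*=\lambda q(2-q).$$

*Claim 1: With probability tending to one, $\max_M\mathcal E\ge E_*-o_d(1)$.*

Take $m_i=X_i$. Its sum is $o(N)$, so multiplying its positive or its negative entries by $1-o(1)$ makes the sum zero. For large $R$, the resulting vector lies in $M$ with probability tending to one. By the law of large numbers and (3), with $x,x'$ independent of law $\mu$,
$$\mathcal E(m)=\sqrt d\;\mathbb E\frac{(x+\theta x')(x'+\theta x)}{1+\theta xx'}+o(1)=\sqrt d\,\big(\theta q_d(2-q_d)+O(\theta^2)\big)+o(1).$$

*Claim 2: Let $M'\subset M$ be nonempty and depend only on $s$. Let $g$ be a standard Gaussian vector, and put*
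$$\mathcal G(m)=\lambda r(m)^2+2\sqrt q\,\langle g,m\rangle/N .$$
*With probability tending to one, $\max_{M'}\mathcal E\le\mathbb E_g\max_{M'}\mathcal G+o_d(1)$.*

Condition on $s$ and put $J=(W-P)/\sqrt d$. Since $\sum_im_i=0$, we have, uniformly on $M$,
$$\mathcal E(m)=\lambda r(m)^2+m^{\mathsf T}Jm/N+o(1).$$
Let $\beta=d^{1/8}$, and round the vectors of $M'$ to a grid of mesh $1/\beta$ in $[-1,1]^N$. By Lemma 3, the right-hand side changes by $O(1/\beta)$. The rounded set has at most $(3\beta)^N$ elements. The maximum over it is therefore within $\log(3\beta)/\beta$ of
$$\Phi(J)=\frac1{\beta N}\log\sum_m\exp\Big(\beta\big[N\lambda r(m)^2+m^{\mathsf T}Jm\big]\Big).$$

For $k\le3$, the $k$-th derivative of $\Phi$ in one entry is $O(\beta^{k-1}/N)$. The entries $J_{ij}$, $i<j$, are independent and centered. They have variance $(1+O(\theta)+o(1))/N$ and third absolute moment at most $2/(N\sqrt d)$. The Efron–Stein inequality gives $\operatorname{Var}\Phi=O(1/N)$.

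Replace these entries one at a time by $\mathcal N(0,1/N)$ variables. By Taylor expansion to third order, $\mathbb E\Phi$ changes in total by $O(\beta\theta+\beta^2/\sqrt d)+o(1)$. Adding independent $\mathcal N(0,2/N)$ diagonal entries changes it by $o(1)$. Call the resulting matrix $Z$.

The Sudakov–Fernique inequality states that, of two finite Gaussian families with equal means, one with larger increment variances has a larger expected maximum. The increment variance of $2\|m\|\langle g,m\rangle/\sqrt N$ between $m$ and $m'$ exceeds that of $m^{\mathsf T}Zm$ by
$$\frac2N\Big[\big(\|m\|^2-\|m'\|^2\big)^2+2\big(\|m\|\|m'\|-\langle m,m'\rangle\big)^2\Big]\ge0 .$$
Apply the inequality with common mean $N\lambda r(m)^2$. Since $\|m\|^2/N=q+o_d(1)$, undoing the rounding proves the claim.

*Claim 3: Let $M'$ consist of the $m\in M$ with $r(m)\ge0$ for which at most $(p-\varepsilon/2)N$ nodes satisfy $s_im_i>0$. There is $\kappa>0$, independent of $d$, such that $\mathbb E_g\max_{M'}\mathcal G\le E_*-\kappa+o(1)$ for all large $d$, whenever $M'$ is nonempty.*

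Multiplying $m_i$ and $g_i$ by $s_i$, we may compute as if all labels were $+1$. Since $b''\le-1$,
$$tx+b(x)\le\log(2\cosh t)-\tfrac12(x-\tanh t)^2 .$$
Apply this with $x=m_i$ and $t=t_i=\lambda^2r+\sqrt\gamma\,g_i$, where $r=r(m)$. Use the entropy constraint and the law of large numbers, which is uniform in $r\in[0,1]$. This gives
$$\frac\lambda2\mathcal G(m)+\bar b\le\Psi(r)-\frac1{2N}\sum_i(m_i-\tanh t_i)^2+o_d(1)+o(1), \tag{7}$$
where
$$\Psi(r)=-\frac{\lambda^2r^2}2+\mathbb E\log\big(2\cosh(\lambda^2r+\sqrt\gamma\,g_1)\big).$$

We have $\Psi'(r)=\lambda^2\big(\mathbb E\tanh(\lambda^2r+\sqrt\gamma\,g_1)-r\big)$, which vanishes at $0$ and at $q$. The function $\operatorname{sech}^2$ is a mixture of indicators of centered intervals, so $\mathbb E\operatorname{sech}^2(t+\sqrt\gamma\,g_1)$ strictly decreases for $t>0$. Thus $\Psi'$ is strictly concave on $[0,1]$, and $q$ is the unique maximizer of $\Psi$ there.

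Gaussian integration by parts gives $\mathbb E[H_\infty\tanh H_\infty]=\gamma q+\gamma(1-q)=\gamma$. Hence
$$\Psi(q)=-\frac{\lambda^2q^2}2+\gamma+\bar b=\frac\lambda2E_*+\bar b .$$
Suppose that $\mathcal G(m)\ge E_*-\kappa$ with $\kappa$ small. By (7), $r$ is close to $q$, and $m$ is close in mean square to the vector $(\tanh(\gamma+\sqrt\gamma\,g_i))_i$. The entries of that vector are positive with probability $p$ and have no atom at zero. For $\kappa$ small enough, more than $(p-\varepsilon/2)N$ entries of $m$ are then positive, so $m\notin M'$.

This proves the bound with probability tending to one. It passes to the expectation because $|\mathcal G|\le\lambda+2\|g\|/\sqrt N$.

*Conclusion.* For large $d$, the three claims show that, with probability tending to one, $\max_M\mathcal E>0$ and no maximizer of $\mathcal E$ lies in $M'\cup(-M')$. Also with probability tending to one, the graph is not a disjoint union of cliques, so the second term of (6) vanishes.

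Every maximizer $\sigma$ of $f_S$ is then a bipartition for which $M_\sigma$ contains a maximizer $m$ of $\mathcal E$. Choose the sign of $m$ so that $r(m)\ge0$. Labeling the two communities accordingly classifies every node with $s_im_i>0$ correctly. The accuracy of $\sigma$ therefore exceeds $p-\varepsilon/2$, which is at least $A^*-\varepsilon$ for large $d$. ∎
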